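# PERIODIC ORTHONORMAL REPRESENTATIONS WITH UPDATE COST POLYLOGARITHMIC IN THE SYSTEM ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output normal forms update a system with $n$ states and $d$ outputs using $nd$ Givens rotations per sample. We show that the dependence on $n$ becomes polylogarithmic when the orthonormal state basis is allowed to vary periodically. Consider any real stable observable system with $m\le n$ inputs and $d\le n$ outputs, and let $q=m+d$. For every $p$, it has an output normal representation of period at most $p$ in which each update takes $O((q^2+nq/p)\log^{11}n)$ real operations with precomputed coefficients. The representation is exact, has only $n$ states, and does not delay the output. Apart from adding in the input, each update is a product of Givens rotations and sign changes. For almost every system, every $n$-state representation of period at most $p$ needs $\Omega(q^2+nq/p)$ linear operations in some update, whether or not it is output normal. Thus output normal representations are generically optimal up to logarithmic factors.

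**AMS Classifications:** 93B10, 93B15, 93B40, 68Q17

**Key words.** System representations, output normal pairs, orthogonal filters, periodic systems, Givens rotations

## 1. INTRODUCTION

The choice of state coordinates determines both the cost of running a linear system and its conditioning. We consider the real system
$$
y_t=Cx_{t-1}+Du_t,\qquad x_t=Ax_{t-1}+Bu_t, \tag{1.1}
$$
with $n$ states, $m\le n$ inputs and $d\le n$ outputs. The pair $(A,C)$ is *output normal* (ON) if
$$
A^*A+C^*C=I_n. \tag{1.2}
$$
For stable $A$, this says that the observability Gramian is the identity.

Riedel and Mullhaupt [1] sought representations that are both fast and well conditioned. They showed that every stable observable pair is similar to an ON pair whose $(C,A)$ stack is given by a product of $nd$ Givens rotations. Output pairs have $nd$ degrees of freedom, so no fixed state basis does better in general.

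This parameter count does not force every parameter to be used at every sample. We construct a periodic sequence of orthonormal state bases in which
$$
\begin{pmatrix}C_t\\A_t\end{pmatrix}
=\Big[\prod_{i=1}^{s}G_{t,i}\Big]\begin{pmatrix}0_{d,n}\\I_n\end{pmatrix},
\qquad s=O(d^2\log^{11}n), \tag{1.3}
$$
where each $G_{t,i}$ is a Givens rotation, possibly with a sign change. This holds for every stable observable pair and every $t$. There is no approximation, and the bound does not depend on the poles. With an arbitrary input matrix $B$, $d$ is replaced by $m+d$.

More generally, we determine the generic cost of $n$-state representations as a function of their period, up to logarithmic factors. The upper bound is Theorem 3.4 and the lower bound is Theorem 3.5. These results are asymptotic. We claim no saving at ordinary filter orders.

The construction has three steps. First, we write the system as a chain of small orthogonal sections, along which information moves toward the output at finite speed. Second, we show that a high power of a chain is an exact product of nearly linearly many rotations. Finally, we run only the first sections at each sample, and use these powers to update the distant sections at geometrically decreasing rates.

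Section 2 reviews earlier work and Section 3 states the results. Sections 4, 5 and 6 carry out the three steps. Section 7 proves the lower bounds.

*Notation:* The transpose of $A$ is $A^*$, and $\|A\|$ is its spectral norm. A matrix *acts on* a set of coordinates if it agrees with the identity outside the corresponding principal submatrix. A *rotation* is an orthogonal matrix that acts on at most two coordinates. The *length* $\operatorname{len}(W)$ is the least number of rotations whose product is $W$.

A $k\times k$ orthogonal matrix has length at most $k^2$. A permutation, a signature matrix, or the reduction of a unit vector to $e_1$ takes at most $k$ rotations. The $k\times k$ matrices of length at most $s$ form a compact set. All implied constants are absolute, and $\log k$ means $\max(1,\log_2k)$.

## 2. REPRESENTATIONS AND OPERATION COUNTS

Orthogonal filter structures include the normalized lattice [2], the cascades of [3], the forms of [1], and the Schur and staircase parameterizations of Hanzon, Olivi and Peeters [4, 5]. Their state is orthonormal and remains so when the angles are quantized. Each of them does work at least proportional to $n$ at every sample.

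Block realizations [6] and on-line convolution [7, 8, 9] reduce the cost in another way. Applied to a difference equation with the FFT, they give a cost per sample that is polylogarithmic in $n$, and the on-line methods have no delay. However, they work with polynomial coefficients and buffers. They provide neither an orthonormal state of dimension $n$ nor an update by rotations. Our contribution is to attain this speed exactly within the orthogonal class, with no additional states. To our knowledge, no published exact representation in this class has cost sublinear in $n$ for general pairs.

Several ideas in the proof are borrowed. The dyadic schedule follows [7, 8]. Lemma 4.2 is an exact discrete version of the forward and backward evolution used by Haah, Hastings, Kothari and Low [10] to simulate quantum lattices. We use the oblivious amplitude amplification of Berry et al. [11], and we borrow occupied coordinates as work space in the spirit of [12].

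We diagonalize by divide and conquer [13, 14], which leads to Cauchy matrices. These have fast exact algorithms that need not be stable [15, 16], and fast approximate algorithms [17, 18]. See [19] for a recent use of both in an orthogonal transform. We need exactness together with control of cancellation, and Appendix A combines the two approaches for this purpose.

## 3. DEFINITIONS AND EXISTENCE

**Definition 3.1.** A *representation* of (1.1) is a sequence
$$
A_t=T_tAT_{t-1}^{-1},\qquad B_t=T_tB,\qquad C_t=CT_{t-1}^{-1},
$$
where the $n\times n$ matrices $T_t$ are invertible. It has *period* $p$ if $T_{t+p}=T_t$ for all $t$. It is *output normal* if every $(A_t,C_t)$ satisfies (1.2).

The state of the representation is $T_tx_t$. Its input-output map is exactly that of (1.1).

**Definition 3.2.** An *operation* overwrites one register with a real linear combination of two registers. At the start of step $t$, $n$ state registers hold $T_{t-1}x_{t-1}$ and $m$ input registers hold $u_t$. The $d$ output registers and any scratch registers hold zero. A representation has *cost* at most $s$ if, for each $t$, a fixed list of at most $s$ operations leaves $T_tx_t$ in the state registers and $y_t$ in the output registers, for all $x_{t-1}$ and $u_t$.

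A rotation costs at most three operations. Our basic existence result concerns orthogonal matrices. It applies directly to lossless systems, with the first $q$ coordinates as the ports.

**Theorem 3.3.** *Let $U$ be a real orthogonal $k\times k$ matrix, let $1\le q\le k$, and let $p\ge1$. There is a sequence of orthogonal matrices $X_t=I_q\oplus\hat X_t$, of period at most $\min(p,k/q)$, such that for every $t$*
$$
\operatorname{len}(X_tUX_{t-1}^*)=O\big((q^2+kq/p)\log^{11}k\big).
$$

The proof occupies Sections 4–6.

**Theorem 3.4.** *Let $(A,C)$ be real, stable and observable, and let $B$ and $D$ be arbitrary real matrices. Assume $0\le m\le n$ and $1\le d\le n$, and set $q=m+d$. For every $p\ge1$, the system has an output normal representation of period at most $\min(p,2n/q)$ and cost*
$$
O\big((q^2+nq/p)\log^{11}n\big). \tag{3.1}
$$
*Each $(C_t,A_t)$ stack consists of the last $n$ columns of a product of at most (3.1) rotations in $\mathbb R^{d+n}$. The matrix $B_t$ is constant and is zero below row $m$.*

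*Proof:* As in [1], a Cholesky factor of the observability Gramian transforms $(A,C)$ to an ON pair. A further orthogonal similarity makes $B$ zero below row $m$. Adjoin $d$ columns on the left of the $(C,A)$ stack to obtain an orthogonal matrix $U$, and apply Theorem 3.3 with $k=n+d$.

Then $X_t=I_d\oplus T_t$, where $T_t$ is orthogonal and fixes the first $m$ state coordinates. Hence $T_tB=B$, and the last $n$ columns of $X_tUX_{t-1}^*$ are the $(C_t,A_t)$ stack. Adding $Bu_t$ and $Du_t$ takes $mq$ operations. ∎

Taking $m=0$ and $p=n$ gives (1.3).

**Theorem 3.5.** *Let $1\le m,d\le n$, and set $\mu=\max(m,d)$ and $r=\min(m,d)$. For all $(A,B,C,D)$ outside a set of Lebesgue measure zero, every representation of cost at most $s$ satisfies*
$$
s\ge\frac{\mu^2}{6},\qquad s\ge\frac r4\log_2\frac nr .
$$
*If it has period at most $p$, then also $s\ge n\mu/(2p)$.*

Since $\mu\ge q/2$, the bound (3.1) is generically optimal up to its logarithmic factor. The comparison class includes all $n$-state representations, however ill-conditioned.

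## 4. CHAIN REPRESENTATIONS

Divide the $k$ coordinates into consecutive blocks $0,1,\dots,N$. Each has size $q$, except that the last may be smaller. Theorem 3.3 is trivial when $N=0$, so we assume $N\ge1$.

A *gate* $G_i$ is an orthogonal matrix acting on blocks $i-1$ and $i$. Its length is at most $4q^2$. A *chain* is a product
$$
H_{a,M}=G_MG_{M-1}\cdots G_a,
$$
with $H_{a,a-1}=I$. For $i>N$, block $i$ is empty and $G_i=I$. The first lemma is the block version of the observer triangular representation in [1].

**Lemma 4.1.** *For every orthogonal $U$, there is an orthogonal $X=I_q\oplus\hat X$ such that $XUX^*=G_N\cdots G_1$.*

*Proof:* For $i=1,\dots,k-q-1$, apply an orthogonal similarity on coordinates $i+q,\dots,k$ that zeroes row $i$ beyond column $i+q$. The zeros in earlier rows are preserved. In the resulting matrix, still called $U$, block $(i,j)$ is zero for $j>i+1$.

Choose a gate $G_1$ with the same first $q$ rows as $U$. By orthogonality, $UG_1^*=I_q\oplus U'$, and $U'$ has the same pattern of zero blocks. Repeat until two blocks remain. The remaining matrix is $G_N$. ∎

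For a limited number of steps, the effect of cutting a chain stays near the cut.

**Lemma 4.2.** *Let $a-1\le M\le M'$ and $\ell\ge1$, and set $a'=\max(a,M-\ell+2)$. Then*
$$
H_{a,M'}^{\ell}H_{a,M}^{-\ell}=H_{a',M'}^{\ell}H_{a',M}^{-\ell}. \tag{4.1}
$$
*In particular, this matrix acts on blocks $a'-1,\dots,M'$.*

*Proof:* Put $H=H_{a,M}$ and $\Gamma=H_{M+1,M'}$. The left side is
$$
(\Gamma H)^\ell H^{-\ell}=\Gamma\,(H\Gamma H^{-1})\cdots(H^{\ell-1}\Gamma H^{1-\ell}).
$$
Suppose $F$ acts on the blocks numbered $c$ and higher. The gates $G_i$ with $i<c$ commute with $F$ and cancel in $HFH^{-1}$, which therefore acts on the blocks numbered $c-1$ and higher.

The matrix $\Gamma$ acts on the blocks numbered $M$ and higher. By induction, $H^j\Gamma H^{-j}$ is unchanged when the gates with $i\le M-j$ are replaced by $I$. Since $j\le\ell-1$, this proves (4.1). ∎

## 5. POWERS OF CHAINS

Multiplying out the $\beta$th power of a chain on $\beta$ blocks takes order $\beta^2q^2$ rotations. In this section we replace one factor of $\beta$ by logarithms.

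A *circuit* is a directed acyclic graph with real edge weights. It has input nodes with no incoming edges and distinct output nodes with no outgoing edges. The value at a noninput node is the weighted sum of the values at its predecessors. The *size* is the number of edges.

If a circuit computes the matrix $Z$, its *majorant* $Z^\sharp$ is the matrix computed when every weight is replaced by its absolute value. Majorants add under parallel connection and multiply under series connection. Reversing the edges transposes both $Z$ and $Z^\sharp$.

**Lemma 5.1.** *Let $Z$ be a $k\times k$ orthogonal matrix with $Z_{ij}=a_ib_j/(y_i-x_j)$, where the $2k$ real numbers $x_j,y_i$ are distinct. Then $Z$ has a circuit of size $O(k\log^4k)$ with $\|Z^\sharp\|=O(\log k)$.*

The proof is in Appendix A. We now convert such circuits into rotations.

**Lemma 5.2.** *Let the orthogonal $k\times k$ matrix $Z$ have a circuit of size $s$ with $\|Z^\sharp\|\le\alpha$. Then $\operatorname{len}(Z\oplus\Psi)=O(\alpha s)$ for some orthogonal $\Psi$ of order $O(s)$.*

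*Proof:* Note that $s\ge k$ and $\alpha\ge1$. Delete the edges of weight zero, and then the nodes that lie on no path from an input to an output. Choose a positive integer $h=O(\alpha)$ such that
$$
\theta=\frac{\pi}{4h+2},\qquad \sigma=\sin\theta<\frac1\alpha .
$$
Put $P=Z^\sharp$ and $a=(I-\sigma^2P^*P)^{-1}\mathbf 1$, where $\mathbf 1$ is the vector of ones. The Neumann series shows that $a>0$, and $\sigma^2P^*Pa=a-\mathbf 1$.

Let $f_v$ be the value at node $v$ of the majorant circuit with input $a$. Let $g_v$ be the value at $v$ of the reversed majorant circuit with input $Pa$. These numbers are positive. We have $\sigma^2g_v\le f_v$ at the inputs and $g_v=f_v$ at the outputs.

For an edge $e:u\to v$ of weight $w_e$, put $\phi_e=f_u|w_e|g_v$. At a noninput node $v$, the incoming $\phi_e$ sum to $f_vg_v$. At a nonoutput node, so do the outgoing $\phi_e$.

Let $z_v$ be the value at $v$ of the original circuit on input $x$. Define
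$$
\zeta_v=\sigma\sqrt{g_v/f_v}\;z_v,\qquad
\zeta_e=\sqrt{\frac{\phi_e}{f_ug_u}}\;\zeta_u\quad(e:u\to v). \tag{5.1}
$$
For a noninput node $v$, substitution gives
$$
\zeta_v=\sum_{e:u\to v}\operatorname{sign}(w_e)\sqrt{\frac{\phi_e}{f_vg_v}}\;\zeta_e. \tag{5.2}
$$

Start with $x$ in the first $k$ coordinates and $O(s)$ further coordinates equal to zero. At an input, one rotation with a fresh coordinate produces $\zeta_v$, since $\sigma^2g_v/f_v\le1$. Now visit the nodes in topological order. The coefficients in (5.2) form a unit vector, so rotations collect $\zeta_v$ from the coordinates holding the incoming $\zeta_e$. The leftover coordinates are not used again. The coefficients in (5.1) for the edges leaving $v$ also form a unit vector, so rotations with fresh coordinates produce the outgoing $\zeta_e$. Finally, permute the outputs into the first $k$ places.

This gives an orthogonal matrix $W$, of order and length $O(s)$, whose leading $k\times k$ block is $\sigma Z$. We remove the factor $\sigma$ by the method of [11].

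Let $E$ be the first $k$ columns of the identity, and let $\Sigma=2EE^*-I$. Since $Z$ is orthogonal, $WE=Y(\theta)$, where
$$
Y(\varphi)=\sin\varphi\,EZ+\cos\varphi\,F,\qquad F^*F=I_k,\quad E^*F=0 .
$$
We have $-\Sigma Y(\varphi)=Y(-\varphi)$ and $W\Sigma W^*=2Y(\theta)Y(\theta)^*-I$. Hence
$$
-W\Sigma W^*\Sigma\,Y(\varphi)=2\cos(\theta+\varphi)Y(\theta)-Y(-\varphi)=Y(\varphi+2\theta).
$$
The first $k$ columns of $(-W\Sigma W^*\Sigma)^hW$ are therefore $Y(\pi/2)=EZ$. This orthogonal matrix has the form $Z\oplus\Psi$ and has length $O(hs)$. ∎

Say that $V$ has *type* $(s,b)$ if $\operatorname{len}(V\oplus\Psi)\le s$ for some orthogonal $b\times b$ matrix $\Psi$. We may always increase $b$. The product or direct sum of matrices of types $(s_1,b)$ and $(s_2,b)$ has type $(s_1+s_2,b)$, because the same $b$ coordinates can be reused. The matrices of a given order and type form a compact set.

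**Lemma 5.3.** *Let $S$ be a real symmetric $k\times k$ matrix whose submatrices $S_{1:i,\,i+1:k}$ all have rank at most $r$, where $r\ge1$. Then $S$ has an orthogonal eigenvector matrix of type $(O(rk\log^6k),\,O(k\log^4k))$.*

*Proof:* First consider $\operatorname{diag}(y_i)+\rho aa^*$. Suppose the $y_i$ are distinct and $\rho$ and all $a_i$ are nonzero. Then the eigenvalues $x_j$ strictly interlace the $y_i$, and the normalized eigenvectors have entries $a_ib_j/(y_i-x_j)$ [13]. By Lemmas 5.1 and 5.2, the eigenvector matrix has type $(O(k\log^5k),O(k\log^4k))$. By compactness, every symmetric rank one modification of a diagonal matrix has an eigenvector matrix of this type.

Now cut $S$ in the middle. It equals $S_1\oplus S_2$ plus at most $2r$ symmetric matrices of rank one, and $S_1,S_2$ inherit the rank hypothesis. Diagonalize $S_1$ and $S_2$ recursively, and then add the rank one terms one at a time. Each of the $O(\log k)$ levels uses $O(rk\log^5k)$ rotations. All levels share the same additional coordinates. ∎

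**Lemma 5.4.** *Let $H$ be a chain, regarded as a matrix on the $\kappa$ coordinates of its blocks. There is $b=O(\kappa\log^4\kappa)$ such that, for every integer $L$,*
$$
\operatorname{len}(H^L\oplus I_b)=O(q\kappa\log^6\kappa).
$$

*Proof:* Cut the coordinates at any point. Apart from at most two consecutive gates, every gate is block diagonal with respect to the cut. Those two gates act on at most $3q$ coordinates. Hence both off-diagonal blocks of $H$ have rank at most $3q$, and Lemma 5.3 applies to $H+H^*$ with $r=6q$. Let $V\oplus\Psi$ be the resulting product of rotations.

Suppose first that $H$ has distinct complex eigenvalues. The eigenspaces of $H+H^*$ then have dimension at most two and are invariant under $H$. Thus $\Lambda=V^*HV$ is a product of rotations on disjoint sets of coordinates, and so is $\Lambda^L$. The bound follows from
$$
(V\oplus\Psi)(\Lambda^L\oplus I_b)(V\oplus\Psi)^*=H^L\oplus I_b. \tag{5.3}
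$$

By compactness, it remains to show that chains with distinct eigenvalues are dense. The connected components of the space of gate sequences are specified by the determinants of the gates. The discriminant of the characteristic polynomial is analytic, so one example in each component suffices.

There are orthogonal matrices of order $\kappa$ with distinct eigenvalues and either determinant, and Lemma 4.1 turns them into chains. Inserting a sign change and its inverse on the block shared by two adjacent gates reverses both their determinants without changing the chain. Thus every component contains an example. ∎

The matrix $\Psi$ has canceled in (5.3). The $b$ additional coordinates may therefore hold arbitrary data, and they are returned unchanged. We can borrow them from the chain itself.

**Theorem 5.5.** *Let $H$ be a chain on $\beta\ge2$ nonempty blocks, and let $L\ge0$ be an integer. Then $H^L$ is a product of*
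$$
O\big((\beta+L)q^2\log^{10}(\beta q)\big)
$$
*rotations that act on those blocks only.*

*Proof:* It suffices to treat $L\le\beta$. Put $\lambda=\log(\beta q)$ and $w=\lfloor\beta/(c\lambda^4)\rfloor$, where $c$ is a large constant. If $w=0$, then $L<c\lambda^4$ and we multiply out the gates.

Otherwise, consider a subchain on at most $2w$ blocks. Lemma 5.4 factors any of its powers into $O(wq^2\lambda^6)$ rotations on $O(wq\lambda^4)$ coordinates. The whole chain has at least $\beta q/2$ coordinates, so for large $c$ it contains enough of them.

Write $H^L$ as a product of $O(\beta/w)$ powers $H^\ell$ with $1\le\ell\le w$. For $H=H_{a,M}$, choose $a-1=M_0<M_1<\dots<M_\nu=M$ with gaps at most $w$ and $\nu=O(\beta/w)$. Then
$$
H^\ell=\big(H_{a,M_\nu}^{\ell}H_{a,M_{\nu-1}}^{-\ell}\big)\cdots\big(H_{a,M_1}^{\ell}H_{a,M_0}^{-\ell}\big).
$$
By Lemma 4.2, each factor is a product of two powers of subchains on at most $2w$ blocks. The total length is $O((\beta/w)^2wq^2\lambda^6)=O(\beta q^2\lambda^{10})$. ∎

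## 6. PERIODIC OUTPUT NORMAL FORM

We first obtain the desired cost on average over a period. We then spread the work evenly over the samples.

*Proof of Theorem 3.3:* By Lemma 4.1, assume $U=G_N\cdots G_1$. Let $2^J$ be the largest power of two not exceeding $\min(p,N)$. This will be the period. Define the truncated chains
$$
S_j=H_{1,2^{j+1}}\quad(0\le j\le J),\qquad S_{J+1}=U .
$$
For $0\le j\le J$, define
$$
R_j=S_{j+1}^{2^j}S_j^{-2^j},\qquad
K_j(t)=S_{j+1}^{\ell}S_j^{-\ell},\quad \ell=t\bmod 2^j .
$$

By Lemma 4.2, $R_j$ and $K_j(t)$ act on blocks $2^j+1,\dots,2^{j+2}$ when $j<J$, and on blocks $2^J+1,\dots,N$ when $j=J$. Each is a product of two powers of chains on those blocks. Theorem 5.5 factors each of them into at most $s_j$ rotations on the same blocks, where
$$
s_j=O(2^jq^2\log^{10}k)\quad(j<J),\qquad s_J=O(Nq^2\log^{10}k). \tag{6.1}
$$

The definitions give
$$
S_{j+1}K_j(t-1)=
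\begin{cases}
K_j(t)S_j,&2^j\nmid t,\\
R_jS_j,&2^j\mid t,
\end{cases}
$$
and in the second case $K_j(t)=I$. Put $Y_t=K_J(t)\cdots K_0(t)$. Let $v(t)$ be the largest $j\le J$ with $2^j\mid t$. Applying the last identity for $j=J,J-1,\dots,0$, we obtain
$$
W_t:=Y_t^*UY_{t-1}=R_{v(t)}\cdots R_1R_0S_0. \tag{6.2}
$$
The matrices $Y_t$ fix block $0$ and have period $2^J$. The factor $R_j$ occurs only once in every $2^j$ steps.

Call the factor $R_j$ of $W_t$ a *job of level $j$ issued at time $t$*. The factor $S_0$, which acts on blocks $0,1,2$, is a job of level $-1$. Jobs whose levels differ by at least two act on disjoint blocks. Fix one factorization into rotations for each level. Give the rotations of a job, in their order of execution, equally spaced time stamps in
$$
[t,\;t+\tfrac14)\quad(j=-1),\qquad [t+2^{j-2},\;t+2^{j-1})\quad(j\ge0).
$$

We claim that the stamps preserve the order of any two rotations of $\cdots W_{t+1}W_t\cdots$ that share a coordinate. This is clear for rotations issued at the same time. Otherwise, they belong to jobs of levels $j,j'$ issued at times $t<t'$, with $|j-j'|\le1$. If $j\le1$, the first job ends before $t+1\le t'$. If $j\ge2$, both $t$ and $t'$ are multiples of $2^{j-1}$, and the first job ends before $t+2^{j-1}\le t'$. This proves the claim.

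Let $U_t$ be the product of the rotations with stamps in $[t,t+1)$. Let $P_t$ be the product of those issued by time $t$ with stamps at least $t+1$. In both products, the rotations are applied in stamp order. The products $P_tU_t$ and $W_tP_{t-1}$ contain the same rotations, and by the claim their orders differ only for commuting pairs. Hence
$$
U_t=P_t^*W_tP_{t-1}=X_tUX_{t-1}^*,\qquad X_t=(Y_tP_t)^*. \tag{6.3}
$$
Only jobs of level at least two contribute to $P_t$, so $X_t$ fixes block $0$. It has period $2^J$.

The interval $[t,t+1)$ meets at most one job of each level. A job of level $j\ge0$ contributes at most $1+4s_j/2^j$ rotations to it. By (6.1),
$$
\operatorname{len}(U_t)=O\big((1+J+N/2^J)\,q^2\log^{10}k\big). \tag{6.4}
$$
Since $J\le\log k$, $N<k/q$ and $2^J>\min(p,N)/2$, the theorem follows. ∎

**Corollary 6.1.** *Let $U=G_N\cdots G_1$ and $2^J\le N$. The construction has the following properties.*

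*(a) At any time, the state in the chain coordinates can be recovered with $O(kq\log^{10}k)$ rotations.*

*(b) The gates may be replaced by arbitrary new gates after every $2^J$ steps. Then $X_t$ need not be periodic, but (6.4) still holds, and $U_t$ does not depend on future gates.*

*(c) At the price of a further factor $O(\log^2k)$ in (6.4), the planes of the rotations can be chosen to depend only on $k,q,J$ and $t$.*

*Proof:* (a) The matrix $Y_tP_t$ contains one $K_j(t)$ and part of at most one job for each level. Sum the bounds (6.1).

(b) We have $Y_t=I$ whenever $2^J\mid t$, so (6.2) holds in each period with the gates of that period. The argument for (6.3) uses only the blocks on which the jobs act.

(c) A permutation network is a fixed list of $O(\kappa\log\kappa)$ optional transpositions that realizes every permutation of $\kappa$ coordinates. Such networks exist for all $\kappa$ [20]. To perform $b$ rotations on $2b$ coordinates, with $b$ a power of two, split them into two halves. For each half, permute its coordinates into the first $b$ places, recurse, and permute back. This uses a fixed list of $O(b\log^2b)$ planes.

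Pad each job to its length bound. If it acts on $\kappa\ge2$ coordinates, cut it into groups of $b$ rotations, where $\kappa/4<b\le\kappa/2$. Move the coordinates of each group into $2b$ fixed places, apply the fixed list, and move them back. The planes and stamps are now independent of $U$. ∎

## 7. LOWER BOUNDS

The first argument counts parameters within a short window. The second is the information transfer method of Pătraşcu and Demaine [21], which was applied to on-line convolution in [22].

*Proof of Theorem 3.5:* Put $L=\lceil n/d\rceil+1\le3n/d$, and let $\mathcal O_L$ be the stack of $C,CA,\dots,CA^{L-1}$. Outside a null set, $\mathcal O_{L-1}$ has rank $n$.

With zero input, the first $L$ steps of a representation compute $\mathcal O_LT_0^{-1}$. The entries of this matrix are polynomials in at most $2s\min(L,p)$ operation coefficients. Here we use the same operations in each period, and set $p=\infty$ if there is no period.

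The first block of $\mathcal O_LT_0^{-1}$ is $CT_0^{-1}$. Its last $L-1$ blocks equal $(\mathcal O_{L-1}T_0^{-1})(T_0AT_0^{-1})$, and so they determine $T_0AT_0^{-1}$. Thus $(A,C)$ is a rational function of the coefficients and the $n^2$ entries of $T_0$.

If $2s\min(L,p)<nd$, the image of this function has measure zero in $\mathbb R^{n^2+nd}$. There are only countably many choices of $s$, $p$ and the registers used. Outside a null set, therefore,
$$
s\ge\frac{nd}{2\min(L,p)}\ge\max\Big(\frac{d^2}{6},\frac{nd}{2p}\Big).
$$
Starting from the zero state, the first $L$ steps map the inputs to the state by $T_L(A^{L-1}B,\dots,AB,B)$. The same argument with $L=\lceil n/m\rceil+1$ gives these bounds with $m$ in place of $d$.

We turn to the logarithmic bound. For each $L\le n/r$, the block Hankel matrix $(CA^{i+j}B)_{0\le i,j<L}$ has rank at least $rL$ outside a null set. Indeed, a minor of that order is a polynomial in $(A,B,C)$, and one such minor is nonzero for $r$ delay lines of length $L$.

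Let $h=\lfloor\log_2(n/r)\rfloor+1$, and consider steps $1,\dots,2^h$. Take a dyadic subinterval with halves $I,I'$ of length $L$. Start $I$ in the zero state and apply inputs only during $I$. The map from these inputs to the outputs in $I'$ has rank at least $rL$. It factors through the operands that are read during $I'$ from state registers last written during $I$. There must therefore be at least $rL$ such reads.

Each read is counted for at most one interval, the smallest dyadic interval containing both its time and that of the preceding write. Each of the $h$ interval sizes thus accounts for at least $r2^{h-1}$ reads. There are at most $2s\cdot2^h$ reads in all, so $s\ge rh/4$. ∎

## 8. DISCUSSION

For generic stable systems with $1\le m,d\le n$, the least cost of an $n$-state representation of period at most $p$ is
$$
(m+d)^2+\frac{n(m+d)}p,
$$
up to logarithmic factors. Output normal representations attain it. Periods longer than about $n/(m+d)$ give at most a logarithmic gain.

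The periodic representations have the following further properties.

1) The observability Gramian is the identity at every time.

2) Each pair $(A_t,C_t)$ remains exactly output normal when its angles are quantized.

3) Few coordinates are rounded at each step. Consider a scalar all-pass filter of order $n$, with uncorrelated rounding errors of mean zero and unit variance. Mullis and Roberts [23] showed that a time-invariant realization, scaled to unit state variances and rounding each state once per step, has output noise power at least $(\sum\sigma_i)^2/n$. Here the $\sigma_i$ are the Hankel singular values, so the bound is $n$. Now apply Theorem 3.3 to the orthogonal realization matrix, with $q=1$ and $p=n$. Each rotation introduces two errors, and by losslessness each error reaches the output with energy gain at most one. The average noise power is therefore $O(\log^{11}n)$. Noise reduction by block processing was observed earlier in [24].

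The construction has limitations. Its constants are large, and we have not bounded the cost of computing the angles. This also applies when the gates change as in Corollary 6.1(b). The angles are redundant, so identification should still use a minimal parameterization such as that of [1]. For scalar systems, the optimal generic cost lies between $\Omega(\log n)$ and $O(\log^{11}n)$, and we do not determine it more precisely.

## APPENDIX A: CIRCUITS FOR CAUCHY MATRICES

Exact fast polynomial arithmetic can have exponentially large majorants. We use it only on terms that carry an even smaller exponential factor.

Let $\|g\|_1$ be the sum of the absolute values of the coefficients of $g$. For polynomials of degree $O(h)$, multiplication by a fixed $g$ has a circuit of size $O(h\log h)$ whose majorant has row sums at most $2^{O(h)}\|g\|_1$. To see this, write FFT convolution in real and imaginary parts. It has $O(\log h)$ layers of bounded fan-in. One layer has weights bounded by $\|g\|_1$, and the others have weights bounded by one.

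**Lemma A.1.** *Let $M$ be a power of two and let $\xi_1,\dots,\xi_M\in[-1,1]$. The matrix $V(\xi)=(\xi_i^\ell)_{1\le i\le M,\,0\le\ell<M}$ has a circuit of size $O(M\log^2M)$ with $V^\sharp_{i\ell}\le K^\ell$, where $K$ is an absolute constant.*

*Proof:* Use the remainder tree of [15]. A tree node responsible for $2h$ points holds a polynomial $f=f_0+z^hf_1$, with $\deg f_0,\deg f_1<h$. For each half of its points it passes on
$$
f\bmod g=f_0+(z^hf_1\bmod g),
$$
where $g$ is the product of the $z-\xi_i$ over that half.

The quotient of $z^hf_1$ by $g$ is obtained by reversing $f_1$, multiplying by $\prod(1-\xi_iz)^{-1}$ modulo $z^h$, and reversing again. The remainder is $-g$ times this quotient, modulo $z^h$. The truncated series has coefficient norm at most $\binom{2h-1}{h-1}\le4^h$, and $\|g\|_1\le2^h$.

Thus this tree level has size $O(M\log h)$, and its majorant has row sums at most $c^h$ for a constant $c$. In the majorant circuit, a unit input in position $\ell$ is merely copied as long as $h>\ell$. The remaining levels multiply its size by at most $c^{2\ell}$. Take $K=c^2$. ∎

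**Lemma A.2.** *There is an absolute constant $0<\delta\le1/2$ with the following property. Given $k$ real numbers in all, with $|x_j|\le\delta$ and $|w_i|\le1$, the matrix $F_{ij}=1/(1-w_ix_j)$ has a circuit of size $O(k\log^2k)$ with $F^\sharp_{ij}\le3$.*

*Proof:* Pad both lists with zeros to a common length $M\le2k$ that is a power of two. Put $\xi=x/\delta$ and $\Delta=\operatorname{diag}(1,\delta,\dots,\delta^{M-1})$. The geometric series with its remainder gives
$$
F=V(w)\Delta V(\xi)^*+\operatorname{diag}(w_i^M)\,F\,\operatorname{diag}(x_j^M). \tag{A.1}
$$
By Lemma A.1, the first term has majorant entries at most $\sum_\ell(K^2\delta)^\ell$.

For the second term, let $g(z)=\prod_j(1-x_jz)$, and let $T_g$ be multiplication by $g$ modulo $z^M$. Each $g(z)/(1-x_jz)$ is a polynomial of degree less than $M$. Hence
$$
F=\operatorname{diag}(1/g(w_i))\,V(w)\,T_g\,\Delta V(\xi)^* .
$$
Since $|g(w_i)|\ge2^{-M}$ and $\|g\|_1\le2^M$, this circuit has majorant entries at most $K_1^M$, with $K_1$ independent of $\delta\le1/2$. Use it for the $F$ on the right of (A.1). The second term then has majorant entries at most $(K_1\delta)^M$. Choose $\delta$ so that $K^2\delta\le1/2$ and $K_1\delta\le1$. ∎

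*Proof of Lemma 5.1:* We use a semi-separated decomposition, an idea from [25]. Call a submatrix of $(1/(y_i-x_j))$ *separated* if, for some $c$ and $\rho>0$, its points of one kind lie within $\delta\rho$ of $c$ and its points of the other kind lie at distance at least $\rho$ from $c$.

If the $x_j$ are the near points, then
$$
\frac1{y_i-x_j}=\frac1{y_i-c}\Big(1-\frac{\rho}{y_i-c}\cdot\frac{x_j-c}{\rho}\Big)^{-1}.
$$
Lemma A.2 gives a circuit with majorant entries at most $3/|y_i-c|\le5/|y_i-x_j|$. The other case follows by transposition. Define the *weight* of a submatrix as its number of rows plus columns. The circuit has size $O(\log^2k)$ times this weight.

We partition the whole matrix into separated submatrices in three stages. First, sort all $2k$ points and halve the list recursively. Assign each pair $(y_i,x_j)$ to the cut that first separates it. This gives submatrices of total weight $O(k\log k)$. In each of them, the two kinds of points lie strictly on opposite sides of a cut point $c_0$.

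Second, sort the points of each such submatrix by distance from $c_0$, breaking ties arbitrarily, and halve in the same way. The total weight becomes $O(k\log^2k)$. In each new submatrix there is a $\rho>0$ such that the points of one kind lie within $\rho$ of $c_0$, and the others lie at distance at least $\rho$ on the opposite side.

Third, divide the interval of length $\rho$ containing the near points into $\lceil1/\delta\rceil$ equal pieces. The resulting submatrices are separated, and their total weight is still $O(k\log^2k)$.

Add these circuits and scale by $a_i$ and $b_j$. We obtain a circuit for $Z$ of size $O(k\log^4k)$ with $Z^\sharp_{ij}\le5|Z_{ij}|$.

It remains to bound the norm of $|Z|=(|Z_{ij}|)$. On each submatrix of the first stage, $y_i-x_j$ has constant sign. There $|Z|$ agrees with $Z$ up to row and column signs, and so has norm at most one. The submatrices at one level of that recursion have disjoint rows and disjoint columns. Thus $|Z|$ is a sum of $O(\log k)$ matrices of norm at most one, and $\|Z^\sharp\|=O(\log k)$. ∎
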